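# Wide stochastic networks: convergence of 01-loss training and exponential separation from convex surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian limit of a wide stochastic network makes it possible to run gradient descent directly on a PAC-Bayesian bound for the 01-loss. This objective is non-convex even at infinite width, and it has been unclear whether the descent succeeds. We prove that it does when the classes are connected, in the sense of an isoperimetric inequality. For balanced labels and a decision boundary that the network can represent, the certified bound approaches the Bayes risk with polynomially many samples, nodes and iterations. The boundary may be non-linear and the label noise may depend on the input. We then give connected problems on which every convex surrogate, at every scale and with every regularisation strength, needs exponentially many samples in the Gaussian limit. Connectivity cannot be dropped: removing a vanishing fraction of the data from these problems makes direct training exponentially slow.

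**Keywords:** Infinite width; PAC-Bayes; 01-loss; Non-convex optimisation; Label noise.

## 1. Introduction

Non-vacuous generalisation guarantees for overparameterised networks are often obtained by training a stochastic network on a PAC-Bayesian bound (Dziugaite and Roy, 2017; Pérez-Ortiz et al., 2021). The guarantee concerns the 01-loss, while the training usually relies on a surrogate such as the cross-entropy. Clerico, Deligiannidis and Doucet (2023) showed that a wide network needs no surrogate. Its output is almost Gaussian, so its expected 01-loss is an explicit differentiable function. They found experimentally that optimising the bound itself gives tighter certificates, and the idea was extended to deeper architectures (Clerico et al., 2022).

Two questions remained. Does gradient descent on this objective find a good classifier? Can it achieve something that no tuning of a convex surrogate would? Global minimisers of the regularised objective are known to be consistent for linear models (McAllester and Keshet, 2011), but in practice they are sought by restarts or annealing (Germain et al., 2009; Alquier et al., 2016). For wide networks, Huang et al. (2022) analyse the quadratic loss. Clerico and Guedj (2024) derive the limiting dynamics for the 01-loss, and solve them after passing to the quadratic loss. Linearisation does not settle the matter, since the non-convexity lies in the loss.

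We answer both questions. Our main observation is that a small gradient forces the network to make almost the same prediction throughout each connected cluster of the data. With two connected classes, a stationary point must therefore be almost optimal, almost constant, or almost the opposite of optimal. Making this quantitative, we show that gradient descent on the PAC-Bayesian bound certifies the Bayes risk in polynomial time (Theorems 3 and 4). We then construct problems with margin of order $\gamma$ on which it certifies an error of $\sqrt\gamma$ from $\mathrm{poly}(1/\gamma)$ samples, whereas convex surrogates need $\exp(c\gamma^{-1/4})$ samples to certify $1/20$ (Theorem 5).

These results also concern learning with Massart noise, where each label is flipped with an unknown input-dependent probability bounded away from $1/2$. Under a margin assumption alone, the known efficient algorithms guarantee an error close to the *largest* flipping probability, which can be far above the Bayes risk (Diakonikolas et al., 2019; Chandrasekaran et al., 2024). The closest result to ours is by Diakonikolas et al. (2020a), who reach the Bayes risk by showing that the stationary points of a sigmoid loss are good; see also Diakonikolas et al. (2020b). Their argument uses two-dimensional projections, and applies to halfspaces through the origin under well-spread marginals. Ours applies to any boundary in the network's function space, and to singular or anisotropic marginals.

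Several ingredients have earlier sources. Testing the gradient against a separator, while controlling the growth of the norm, goes back to the perceptron (Novikoff, 1962) and was used for wide networks by Ji and Telgarsky (2020). Expansion of the classes was used by Wei et al. (2021) to study the global minimisers of self-training objectives. Failures of convex losses were shown by Long and Servedio (2010) and, for kernel methods, by Daniely et al. (2014). We borrow from the latter the use of a light noisy component and of polynomial approximation after symmetrisation. Our construction defeats all convex losses and all rescalings with a single distribution, on which direct training provably succeeds.

## 2. Stochastic networks

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^p$ and labels in $\{\pm1\}$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The letters $c,C$ denote small and large positive constants, which may change between occurrences.

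The network predicts the sign of
$$F(x)=\frac1{\sqrt n}\sum_{j=1}^n(a_j+\zeta_j)\,\mathrm{ReLU}(\langle w_j+\xi_j,x\rangle),$$
where $\zeta_j\sim\mathcal N(0,1)$ and $\xi_j\sim\mathcal N(0,\mathrm{Id})$ are independent. Only the means $(a_j,w_j)$ are trained. For $j\le n/2$, their initial values $(\tilde a_j,\tilde w_j)$ have independent standard normal entries. The other half is initialised at $(-\tilde a_j,\tilde w_j)$. This pairing (Chizat et al., 2019), not used by Clerico et al. (2023), makes the initial mean output zero. We denote by $\theta$ the displacement of all the means from their initial values.

Let $\psi(u)=\mathbb E\,\mathrm{ReLU}(u+\zeta)$, $\chi(u)=\mathbb E\,\mathrm{ReLU}(u+\zeta)^2$ and $V=\chi-\psi^2$. The output has mean and variance
$$M_\theta(x)=\frac1{\sqrt n}\sum_j a_j\psi(\langle w_j,x\rangle),\qquad Q_\theta(x)=\frac1n\sum_j\big[\chi(\langle w_j,x\rangle)+a_j^2V(\langle w_j,x\rangle)\big].$$
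In the Gaussian approximation, the error probability on $(x,y)$ is $\Phi(-yM_\theta(x)/\sqrt{Q_\theta(x)})$.

### 2.1. Infinite-width limit

Put $\bar Q=\mathbb E[\chi(\zeta)+V(\zeta)]$ and $\Psi_n(x)=\nabla_\theta M_0(x)/\sqrt{\bar Q}$. Averaging $\langle\Psi_n(x),\Psi_n(x')\rangle$ over the initialisation gives, with $\rho=\langle x,x'\rangle$,
$$K(x,x')=\frac{2k_1(\rho/2)+\rho\,k_0(\rho/2)}{\bar Q}=\sum_{j\ge0}b_j\rho^j.\tag{1}$$
Here $k_1(\rho)=\mathbb E[\mathrm{ReLU}(Z)\mathrm{ReLU}(Z')]$ and $k_0(\rho)=\mathbb P(Z>0,Z'>0)$, for standard normals with correlation $\rho$.

By Hermite expansion, $k_0$ and $k_1$ have non-negative summable Taylor coefficients, so $0\le b_j\le C2^{-j}$. The identities $k_1(\rho)-k_1(-\rho)=\rho/2$ and $k_0(\rho)+k_0(-\rho)=1/2$ show that the only odd term in (1) is the linear one, with $b_1=1/(2\bar Q)$. Also $K(x,x)\le1$, because $\psi^2\le\chi$ and $\psi'(u)^2=\mathrm{Cov}(\mathrm{ReLU}(u+\zeta),\zeta)^2\le V(u)$.

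The reproducing kernel Hilbert space $\mathcal H_K$ consists of the functions
$$f(x)=\sum_j\sqrt{b_j}\,\langle T_j,x^{\otimes j}\rangle,\qquad \|f\|^2=\min\sum_j\|T_j\|^2,\tag{2}$$
where the minimum is over all such representations.

Given a map $\Psi$ from $\mathbb S$ to a Hilbert space, the associated *probit model* predicts $+1$ with probability $\Phi(f_\theta(x))$, where $f_\theta(x)=\langle\theta,\Psi(x)\rangle$. The *Gaussian limit* is the probit model with $\Psi(x)=K(x,\cdot)$, in which we identify $\theta$ with $f_\theta$. Lemma 7 quantifies how well a finite network is described by these objects.

## 3. PAC-Bayesian framework

Let $S$ be a sample of $m\ge8$ independent examples. The prior is the law of the weights at initialisation, so the posterior indexed by $\theta$ has Kullback–Leibler divergence $\|\theta\|^2/2$ from it. Write $L_S(\theta)$ for its expected 01-loss on $S$. With probability at least $1-\delta$, the risk of every such posterior is at most
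$$\mathrm{Bound}(\theta)=\mathrm{kl}^{-1}\big(L_S(\theta)\,\big|\,\mathrm{Pen}(\theta)\big),\qquad \mathrm{Pen}(\theta)=\frac{\|\theta\|^2/2+\log(2\sqrt m/\delta)}m\tag{3}$$
(Langford and Seeger, 2001; Maurer, 2004). Here $\mathrm{kl}$ is the binary relative entropy and $\mathrm{kl}^{-1}(u|z)=\sup\{v:\mathrm{kl}(u\|v)\le z\}$.

*Direct training* is gradient descent, started at $\theta=0$, on the objective of Clerico et al. (2023):
$$\mathtt{invkl}(\theta)=\mathrm{kl}^{-1}\big(L^G_S(\theta)\,\big|\,\mathrm{Pen}(\theta)\big),\qquad L_S^G(\theta)=\frac1m\sum_{(x,y)\in S}\Phi\Big(-\frac{yM_\theta(x)}{\sqrt{Q_\theta(x)}}\Big).$$
In the Gaussian limit, $M_\theta/\sqrt{Q_\theta}$ is replaced by $f_\theta$, and $\mathtt{invkl}$ coincides with (3).

## 4. Convergence of direct training

### 4.1. Connected data

Let $\mu$ be the law of $x$, let $r(x)=\mathbb E[y|x]$, and define $d\nu=|r|\,d\mu$. A classifier that predicts $+1$ with probability $g(x)$ has risk
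$$\tfrac12-\int(g-\tfrac12)\,r\,d\mu.\tag{4}$$
The Bayes risk is $L^\star=(1-\nu(\mathbb S))/2$. Disagreeing with the Bayes rule on a set increases the risk by the $\nu$-measure of that set.

**Definition 1.** Let $\varepsilon\ge0$, $\gamma\in(0,1]$ and $\kappa\ge1$. Partition $\{r\ne0\}$ into finitely many *clusters* $\mathcal X_i$, at least two, on each of which $r$ has constant sign. The data are *$(\varepsilon,\gamma,\kappa)$-connected*, with *separator* $f^\star$, if:

1. $rf^\star\ge0$ almost everywhere, and $\nu(|f^\star|<\gamma)\le(\varepsilon/\kappa)^3$;
2. every continuously differentiable $g:\mathbb S\to[0,1]$ satisfies
$$\sum_i\min_{z\in[0,1]}\int_{\mathcal X_i}|g-z|\,d\nu\le\frac\varepsilon8+\kappa\int|\nabla g|\,|f^\star|\,d\nu.$$

We set $L^\flat=L^\star+\min_i\nu(\mathcal X_i)$, the risk incurred by misclassifying the lightest cluster. When the clusters are the two classes $\{r>0\}$ and $\{r<0\}$, this is the risk of the best constant prediction, $L^\flat=(1-|\mathbb Ey|)/2$.

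In both examples below, the labels are $\operatorname{sign}f^\star$ corrupted by arbitrary Massart noise, meaning that $r\operatorname{sign}f^\star\ge\beta>0$.

**Example 1 (non-linear boundaries).** Suppose that $|f^\star|\ge\gamma$ almost everywhere, and that each cluster satisfies the Cheeger inequality
$$\min_z\int_{\mathcal X_i}|g-z|\,d\mu\le h^{-1}\int_{\mathcal X_i}|\nabla g|\,d\mu.$$
Since $\beta\mu\le\nu\le\mu$, the data are $(0,\gamma,\kappa)$-connected with $\kappa=\max\{1,1/(\beta\gamma h)\}$.

**Example 2 (no margin).** Let $z$ have a log-concave law on the unit ball of $\mathbb R^{p-1}$, and let $x=(z,1)/\sqrt{1+|z|^2}$. Let the Bayes rule be the sign of $\langle w,z\rangle+w_0$, where $|w|=1$, $|w_0|\le1$ and $\mathrm{Var}\langle w,z\rangle=\sigma^2$. By (2), there is a linear separator with $\|f^\star\|\le1$ and $|f^\star|\ge c|\langle w,z\rangle+w_0|$.

We use two standard facts (see Lovász and Vempala, 2007). A log-concave density on the line with variance $\sigma^2$ is at most $1/\sigma$. A log-concave measure on a convex set of diameter $D$ satisfies the Cheeger inequality with $h=1/D$. Discard the slab $|\langle w,z\rangle+w_0|<\sigma\varepsilon/16$, whose mass is at most $\varepsilon/8$, and apply the second fact on each side. For every $\varepsilon\in(0,1)$, the two classes are then $(\varepsilon,\gamma,\kappa)$-connected, with
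$$\kappa=\frac C{\beta\sigma\varepsilon},\qquad\gamma=c\sigma(\varepsilon/\kappa)^3,\qquad\mathbb E[yf^\star]\ge c\beta\sigma.$$

### 4.2. The landscape of the 01-loss

Consider any probit model whose map $\Psi$ is continuously differentiable, with norm and Lipschitz constant at most $B\ge1$. Its risk and gradient are
$$L(\theta)=\mathbb E\,\Phi(-yf_\theta(x)),\qquad\nabla L(\theta)=-\int\varphi(f_\theta)\,r\,\Psi\,d\mu.$$
Let $\mathcal V=\{L^\star+\sum_{i\in J}\nu(\mathcal X_i)\}$, where $J$ ranges over all sets of clusters. These are the risks of the deterministic classifiers that are constant on each cluster.

**Proposition 2.** *Let the data be $(\varepsilon,\gamma,\kappa)$-connected, with $\varepsilon\le1/3$. Suppose that $\int|f^\star-f_{\theta^\star}|\,d\mu\le\omega$ for some $\|\theta^\star\|\le1$. Define $I(\theta)=\int\varphi(f_\theta)|f^\star|\,d\nu$. For every $\theta$,*
$$I(\theta)\le\|\nabla L(\theta)\|+\omega,\qquad\int\varphi(f_\theta)\,d\nu\le\frac{I(\theta)}\gamma+\Big(\frac\varepsilon\kappa\Big)^3,\tag{5}$$
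$$\operatorname{dist}(L(\theta),\mathcal V)\le\frac\varepsilon2+2\Big(\kappa B\|\theta\|+\frac1\gamma\Big)I(\theta).\tag{6}$$

*Proof.* Since $|f^\star|\,d\nu=f^\star r\,d\mu$ and $\varphi\le1$, we have $I(\theta)\le-\langle\nabla L(\theta),\theta^\star\rangle+\omega$. Splitting the integral according to whether $|f^\star|\ge\gamma$ gives the second inequality in (5).

Take $g=\Phi(f_\theta)$, so that $|\nabla g|\le B\|\theta\|\varphi(f_\theta)$. Let $z_i$ be the minimising constants in Definition 1, and let $\bar z_i\in\{0,1\}$ be closest to $z_i$. Pointwise,
$$|z_i-\bar z_i|\le|g-z_i|+\min(g,1-g),\qquad \min(g,1-g)=\Phi(-|f_\theta|)\le2\varphi(f_\theta).$$
Hence
$$\sum_i\int_{\mathcal X_i}|g-\bar z_i|\,d\nu\le\frac\varepsilon4+2\kappa B\|\theta\|I(\theta)+2\int\varphi(f_\theta)\,d\nu.$$
By (4), the left side bounds the distance from $L(\theta)$ to an element of $\mathcal V$. We conclude by (5) and $2\varepsilon^3\le\varepsilon/4$. ∎

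The set $\mathcal V$ has no element strictly between $L^\star$ and $L^\flat$, so (6) bounds the gradient from below in this range. The next theorem shows that any classifier slightly better than $L^\flat$ is driven to the Bayes risk.

**Theorem 3.** *There are constants $c,C$, depending only on $B$, such that the following holds. Let the data be $(\varepsilon,\gamma,\kappa)$-connected, with $0<\varepsilon\le c$. Let*
$$\lambda=\log(\kappa/\varepsilon),\qquad R\ge\frac{C\kappa\lambda^2}\gamma,\qquad\omega=\frac{c\,\varepsilon}{\kappa^2\lambda R},$$
*and suppose that $\int|f^\star-f_{\theta^\star}|\,d\mu\le\omega$ for some $\|\theta^\star\|\le1$. Consider iterates*
$$\theta_{t+1}=\theta_t-\eta_t\big(\nabla L(\theta_t)+e_t\big),$$
*where $\frac1{4B^2}\le\eta_t\le\frac1{B^2}$ and $\|e_t\|\le\omega$ whenever $\|\theta_t\|\le R$ and $\varepsilon\le L(\theta_t)\le\frac12$.*

*If $\|\theta_0\|\le R/2$ and $L(\theta_0)\le L^\flat-\varepsilon$, then for some $t\le C\kappa^2R^2\lambda/\varepsilon$,*
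$$L(\theta_t)\le L^\star+\varepsilon\qquad\text{and}\qquad\|\theta_t\|\le R.$$

*Proof's sketch.* The slope guaranteed by (6) decays like $1/\|\theta\|$, which alone would allow the norm to become exponentially large. However, the radial part of the gradient is small too: by (5), $|\langle\theta,\nabla L\rangle|$ is at most of order $\lambda\|\nabla L\|/\gamma$, up to a negligible term. Thus the *squared* norm grows at most linearly with the length of the path. Inside the ball of radius $R$, (6) bounds this length by $C\kappa R\lambda$. The squared norm therefore increases by about $\kappa R\lambda^2/\gamma$ at most, and the path cannot leave the ball. The full proof is in Appendix A.1. ∎

### 4.3. The certified bound

We can now state our main result, for the finite network trained on a finite sample.

**Theorem 4.** *There are absolute constants $\eta,c,C$ such that the following holds. Let the data be $(\varepsilon,\gamma,\kappa)$-connected, with the two classes as clusters and a separator $f^\star\in\mathcal H_K$ of norm at most $1$. Assume that $|\mathbb Ey|\le\varepsilon$ and $0<\varepsilon\le c\,(\mathbb E[yf^\star])^2$. With $\lambda=\log(\kappa/\varepsilon)$, let*
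$$m\ge\frac{C\kappa^8\lambda^{10}\log(m/\delta)}{\gamma^4\varepsilon^2},\qquad n\ge\Big(\frac{mp}\delta\Big)^C,\qquad T\ge\frac{C\kappa^4\lambda^5}{\gamma^2\varepsilon}.$$
*Run $T$ steps of direct training with step size $\eta$, and let $\hat\theta$ be the iterate with the smallest objective. With probability at least $1-\delta$ over the sample and the initialisation,*
$$\mathrm{Bound}(\hat\theta)\le L^\star+3\varepsilon.$$
*The same conclusion holds in the Gaussian limit.*

*Proof's sketch.* Up to a bounded positive factor, $\nabla\mathtt{invkl}$ equals $\nabla L$ plus small errors due to the sample, the width and the penalty. The first step beats both constant classifiers, and Theorem 3 applies from there. See Appendix A.2. ∎

The conclusion concerns the exact bound (3), with no Gaussian approximation. In Example 1, with two clusters and $\mathbb Ey=0$, we may choose $\varepsilon$ freely. Beyond a polynomial sample size, this gives
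$$\mathrm{Bound}(\hat\theta)\le L^\star+\widetilde O\Big(\frac{\kappa^4}{\gamma^2\sqrt m}\Big),$$
where $\widetilde O$ hides logarithmic factors. The dependence on $m$ is that of a test-set bound for the Bayes classifier itself. In Example 2, all the requirements are polynomial in $p$, $1/\beta$, $1/\sigma$, $1/\varepsilon$ and $1/\delta$.

Moderate imbalance can be handled by centring. If $|r|\ge\beta$ and $|\mathbb Ey|\le\beta/2$, then $r'=(r-\mathbb Ey)/2$ has mean zero, has the sign of $r$, and satisfies $|r|/4\le|r'|\le|r|$. Using $(y-\mathbb Ey)/2$ in place of $y$ in the gradient therefore turns either example into a balanced one. The original excess risk is at most four times the new one.

## 5. Comparison with convex surrogates

In the Gaussian limit, averaging a convex loss over the output noise gives another convex function $\ell(yf(x))$. We allow any convex $\ell:\mathbb R\to\mathbb R$ with a negative subgradient at $0$. This includes the averaged cross-entropy, hinge, exponential and quadratic losses.

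We call $f\in\mathcal H_K$ a *surrogate solution* if it is Pareto optimal for the norm and the empirical mean of $\ell(yf(x))$, for some such $\ell$. In other words, neither quantity can be decreased without increasing the other. This covers the minimisers of every objective that is strictly increasing in both, including $\mathtt{McAll}$, $\mathtt{lbd}$ and $\mathtt{quad}$ in the binary experiments of Clerico et al. (2023). The loss may be chosen after seeing the data. Positive multiples of surrogate solutions are again surrogate solutions, since $\ell$ can be rescaled. A *population surrogate solution* is defined in the same way with the true mean.

For small $\gamma$ and $\tau\in[0,1)$, let $\mathcal D_{\gamma,\tau}$ be the following law, with inputs $x=(\cos\alpha,\sin\alpha)$. With probability $1-\tau$, we draw one of four atoms:

| $\alpha$ | $\gamma$ | $\pi-\gamma$ | $\pi+\gamma$ | $-\gamma$ |
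|---|---|---|---|---|
| label | $+1$ | $+1$ | $-1$ | $-1$ |
| weight | $1/3$ | $1/6$ | $1/3$ | $1/6$ |

With probability $\tau$, the angle is uniform on the *bridges* $[\gamma,\pi-\gamma]\cup[\pi+\gamma,2\pi-\gamma]$, where $r=\operatorname{sign}(\sin\alpha)/50$. The labels are balanced, the Bayes rule is linear, and $L^\star\le\tau/2$.

The *lifted* law has the same angles and labels, with inputs $x=(\frac12\cos\alpha,\frac12\sin\alpha,\frac{\sqrt3}2\upsilon)$. Here $p=\lceil1/\gamma\rceil$, and $\upsilon$ is independent and uniform on the unit sphere of $\mathbb R^{p-2}$.

**Theorem 5.** *There are absolute constants $c,C$ such that the following holds for $\gamma\le c$ and $\tau=\sqrt\gamma$.*

1. *On $\mathcal D_{\gamma,\tau}$ and on its lift, direct training gives $\mathrm{Bound}(\hat\theta)\le\sqrt\gamma$ with probability at least $1-\delta$, for $m$, $n$ and $T$ polynomial in $1/\gamma$ and $1/\delta$. This also holds in the Gaussian limit.*
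2. *On $\mathcal D_{\gamma,\tau}$, let $C\le m\le\exp(c\gamma^{-1/4})$. With probability at least $0.99$, every surrogate solution has $\mathrm{Bound}(f)\ge1/20$.*
3. *On the lift, replace $K$ by any kernel $\sum_jb_j\rho^j$ with $b_j\ge0$, $\sum_jb_j\le1$ and $b_1\ge\gamma$. Every population surrogate solution with $\|f\|^2\le\exp(c\gamma^{-1/4})$ has risk $L(f)\ge1/20$.*

The third statement shows that the obstruction is not an artefact of the smoothness of the kernel (1).

*Proof's sketch.* A function of subexponential norm that separates the nearby atoms must be much larger on the bridges than at the atoms. The labels on the bridges are noisy, so $\mathbb E[yf]$ is a small fraction of $\mathbb E|f|$. Convexity forces this fraction to be comparable to the correlation of $y$ with $\cos\alpha$, which is about $1/3$. See Appendix A.3. ∎

The bridges carry only a fraction $\sqrt\gamma$ of the data, yet removing them reverses the comparison. The law $\mathcal D_{\gamma,0}$ is noiseless and has margin of order $\gamma$, so it is easy for convex losses. Its classes are disconnected, and the descent on the 01-loss stalls.

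**Proposition 6.** *Let $\gamma\le c$. In the Gaussian limit, run gradient descent on the risk $L$ for $\mathcal D_{\gamma,0}$, starting from $0$, with step size at most $1$. Then $L(\theta_t)\ge1/4$ for all $t\le\exp(c/\gamma^2)$.*

The proof is in Appendix A.4.

## 6. Conclusions and perspectives

Direct optimisation of the PAC-Bayesian bound certifies the Bayes risk in polynomial time on balanced, connected, representable classes. On such problems it can be exponentially more sample-efficient than minimising any convex surrogate. When a class has several clusters, Theorem 3 supports a two-stage procedure: another method need only bring the excess risk below the $\nu$-mass of the lightest cluster, and direct training then removes the rest.

Our analysis is limited to two labels and to the lazy regime, and we have not optimised the polynomial exponents. The lower bounds concern minimisers in the Gaussian limit, and the one for general kernels concerns the population objective. Theorem 3 does not depend on the architecture, so it applies to any network that is well approximated by a probit model with Lipschitz features. The multiclass case seems to need a further idea, since beating the constant classifiers does not prevent a whole class from being ignored.

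## Appendix A. Omitted proofs

### A.1. Proof of Theorem 3

Write $L_t=L(\theta_t)$, $G_t=\|\nabla L(\theta_t)\|$, $I_t=I(\theta_t)$ and $\Delta_t=L_t-L_{t+1}$. Set
$$D_t=\min(L_t-L^\star,\,L^\flat-L_t),\qquad A=8\kappa BR.$$
As there are at least two clusters, $L^\flat\le1/2$. Let $t^\star$ be the first time at which $L_t\le L^\star+\varepsilon$ or $\|\theta_t\|>R$.

**Descent.** Since $|\varphi'|\le1/4$, the gradient of $L$ is $B^2/4$-Lipschitz. Whenever $\|e_t\|\le G_t/3$ and $\eta_t\le B^{-2}$, it follows that
$$\Delta_t\ge\tfrac23\eta_tG_t^2-\tfrac{B^2}8\eta_t^2\big(\tfrac43G_t\big)^2\ge\tfrac13\eta_tG_t^2.\tag{7}$$

Suppose that $t<t^\star$ and $L_t\le L^\flat-\varepsilon$. Then $\varepsilon\le D_t\le\operatorname{dist}(L_t,\mathcal V)$. As $R\ge1/\gamma$, inequality (6) gives $I_t\ge D_t/A$. Our choice of $\omega$ ensures that $\omega\le\varepsilon/(4A)\le I_t/4$. By (5),
$$G_t\ge\frac34I_t\ge\frac{3D_t}{4A}\ge3\omega.\tag{8}$$
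Thus (7) applies, and $L_{t+1}\le L^\flat-\varepsilon$. By induction, (7) and (8) hold for all $t<t^\star$.

**Length of the path.** These two inequalities give $\eta_tG_t\le4A\Delta_t/D_t$. We also have $\eta_tG_t\le1$. Consider the potential
$$\Pi_t=\log\frac{L^\flat-L_t}{L_t-L^\star}.$$
It satisfies $\Pi_{t+1}-\Pi_t\ge\log(1+\Delta_t/D_t)$, and $|\Pi_t|\le\log(1/\varepsilon)\le\lambda$ for $t<t^\star$. Using $\min(1,z)\le2\log(1+z)$, we obtain $\eta_tG_t\le8A(\Pi_{t+1}-\Pi_t)$. We sum this inequality, bounding the last step by $1$, and then use $G_t\ge3\varepsilon/(4A)$. This yields
$$\sum_{t<t^\star}\eta_tG_t\le17A\lambda,\qquad\sum_{t<t^\star}\eta_t\le\frac{23A^2\lambda}\varepsilon.\tag{9}$$
In particular, $t^\star\le C\kappa^2R^2\lambda/\varepsilon$.

**Growth of the norm.** The function $u\varphi(u)$ decreases for $u\ge1$, and $\varphi(3\lambda)\le e^{-3\lambda}=(\varepsilon/\kappa)^3$. Splitting at $|f_{\theta_t}|=3\lambda$ and using (5) and (8), we get
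$$|\langle\theta_t,\nabla L(\theta_t)\rangle|\le\int|f_{\theta_t}|\,\varphi(f_{\theta_t})\,d\nu\le\frac{4\lambda G_t}\gamma+6\lambda\Big(\frac\varepsilon\kappa\Big)^3.$$
The squared length of step $t$ is at most $2\eta_t^2G_t^2\le6\Delta_t$. Hence, for $t<t^\star$,
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2\le\frac{8\lambda}\gamma\eta_tG_t+\eta_t\Big(12\lambda\frac{\varepsilon^3}{\kappa^3}+2R\omega\Big)+6\Delta_t.$$
Summing with (9) and $\sum_t\Delta_t\le1/2$ gives
$$\|\theta_{t^\star}\|^2\le\frac{R^2}4+3+C_BR^2\Big(\frac{\kappa\lambda^2}{\gamma R}+\frac{\lambda^2\varepsilon^2}\kappa+\frac{\kappa^2\lambda R\,\omega}\varepsilon\Big),$$
where $C_B$ is a numerical multiple of $B^2$. The first and third terms in brackets are small by the choice of $R$ and $\omega$. The second equals $\varepsilon\lambda^2e^{-\lambda}\le\varepsilon$. With suitable constants in the statement, $\|\theta_{t^\star}\|\le R$. By the definition of $t^\star$, we must then have $L_{t^\star}\le L^\star+\varepsilon$. ∎

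### A.2. Proof of Theorem 4

In this section, $f_\theta$, $L$ and $\hat L$ denote the score, the risk and the empirical risk of the probit model with feature map $\Psi_n$.

**Lemma 7.** *Fix $f^\star\in\mathcal H_K$ with $\|f^\star\|\le1$, and let $n\ge(mp/\delta)^C$. With probability at least $1-\delta/2$:*

1. *the norm and Lipschitz constant of $\Psi_n$ are at most an absolute constant $B$;*
2. *there is $\|\theta^\star\|\le1$ with $\int|f^\star-f_{\theta^\star}|\,d\mu\le1/m$;*
3. *for all $\|\theta\|\le m$, each of $|L_S^G-\hat L|$, $\|\nabla L_S^G-\nabla\hat L\|$ and $|L_S-L_S^G|$ is at most $1/m$.*

*Proof.* Let $K_n(x,x')=\langle\Psi_n(x),\Psi_n(x')\rangle$. By Gaussian tail bounds and Chebyshev's inequality, the following hold together with the required probability:
$$\max_j(|\tilde a_j|+|\tilde w_j|)\le n^{1/8},\qquad\frac1n\sum_j(1+\tilde a_j^2)(\mathrm{Id}+\tilde w_j\tilde w_j^\top)\preceq5\,\mathrm{Id},$$
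$$\max_{(x,y)\in S}|Q_0(x)-\bar Q|\le n^{-1/4},\qquad\|K_n-K\|_{L^2(\mu\otimes\mu)}\le n^{-1/4}.$$

Since $\psi'=\Phi$, the $j$-th block of $\Psi_n(x)$ is
$$(n\bar Q)^{-1/2}\big(\psi(\langle\tilde w_j,x\rangle),\ \tilde a_j\Phi(\langle\tilde w_j,x\rangle)\,x\big).$$
The matrix inequality above bounds $\Psi_n$ and its derivative in every unit direction. This proves the first claim.

View $K$ and $K_n$ as positive integral operators on $L^2(\mu)$. The unit balls of their function spaces are the images of the unit ball of $L^2(\mu)$ under $K^{1/2}$ and $K_n^{1/2}$. Write $f^\star=K^{1/2}u$ with $\|u\|_{L^2}\le1$, and take $f_{\theta^\star}=K_n^{1/2}u$. The second claim follows from the operator norm inequality
$$\|K^{1/2}-K_n^{1/2}\|\le\|K-K_n\|^{1/2}\le n^{-1/8}.$$

For $\|\theta\|\le m\le n^{1/8}$, all the $|a_j|$ and $|w_j|$ are at most $2n^{1/8}$. The Hessian of $M_\theta(x)$ in $\theta$ is block diagonal, with norm at most $Cn^{-3/8}$. Moreover $\chi'=2\psi$, while $V$ and $V'=2\psi(1-\Phi)$ are bounded. Thus $\|\nabla_\theta Q_\theta(x)\|\le Cn^{-1/4}$. Recalling that $M_0=0$, at every sample point we obtain $|Q_\theta-\bar Q|\le Cmn^{-1/4}$ and
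$$\big|M_\theta/\sqrt{Q_\theta}-f_\theta\big|+\big\|\nabla_\theta(M_\theta/\sqrt{Q_\theta})-\Psi_n\big\|\le Cm^2n^{-1/4}.$$
As $\Phi$ and $\varphi$ are bounded and Lipschitz, this controls $L_S^G-\hat L$ and its gradient.

Finally, $\sqrt nF(x)$ is a sum of $n$ independent variables whose third absolute central moments are at most $Cn^{3/8}$. At a sample point its variance is at least $n\bar Q/2$. The Berry–Esseen theorem gives $|L_S-L_S^G|\le Cn^{-1/8}$. ∎

**Lemma 8.** *Put $u=L_S^G(\theta)$ and $v=\mathtt{invkl}(\theta)$. Then*
$$\nabla\mathtt{invkl}(\theta)=\vartheta\,\big(\nabla L_S^G(\theta)+e\big),\qquad\|e\|\le\frac1{2\sqrt m},\qquad\vartheta=\frac1{v-u}\int_u^v\frac{v(1-v)}{z(1-z)}\,dz.$$
*Moreover, changing the first argument of $\mathrm{kl}^{-1}$ by at most $1/m$ changes its value by at most $(2+\log m)/m$.*

*Proof.* Let $\Lambda=\log\frac{v(1-u)}{u(1-v)}=\int_u^v\frac{dz}{z(1-z)}$. Differentiating $\mathrm{kl}(u\|v)=\mathrm{Pen}(\theta)$ gives the formula, with $e=\theta/(m\Lambda)$. The binary relative entropy is a Bregman divergence of $z\mapsto\log(1+e^z)$, whose second derivative is at most $1/4$. Hence $\|\theta\|^2/(2m)\le\mathrm{kl}(u\|v)\le\Lambda^2/8$, which bounds $\|e\|$.

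The derivative of $\mathrm{kl}^{-1}$ in its first argument is
$$\vartheta\le\frac{v\log(v/u)}{v-u}\le1+\log\frac1u.$$
Integrating over an interval of length at most $1/m$ proves the last claim. ∎

*Proof of Theorem 4.* Take $R=C\kappa\lambda^2/\gamma$ and $\omega$ as in Theorem 3, and set $\eta=1/(2B^2)$. The assumption on $m$ gives $R\le m$.

Condition on an initialisation satisfying the first claim of Lemma 7. With probability at least $1-\delta/2$,
$$\sup_{\|\theta\|\le R}\Big(|\hat L-L|+\|\nabla\hat L-\nabla L\|\Big)\le\frac{C\big(R+\sqrt{\log(2/\delta)}\big)}{\sqrt m}.\tag{10}$$
Indeed, the class $\{f_\theta:\|\theta\|\le R\}$ has Rademacher complexity at most $BR/\sqrt m$. The gradient involves the products $y\varphi(f_\theta)f_{\theta'}$ with $\|\theta'\|\le1$. Their factors are bounded, and $4ab=(a+b)^2-(a-b)^2$. The contraction inequality (Ledoux and Talagrand, 1991) therefore bounds their complexity by $CR/\sqrt m$. Symmetrisation and the bounded differences inequality give (10).

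We now work on the intersection of this event with that of Lemma 7. The assumption on $m$ ensures that the right side of (10), plus $1/m+1/(2\sqrt m)$, is at most $\omega\le\varepsilon/2$. It also ensures that $\sqrt{\mathrm{Pen}(\theta)/2}\le\varepsilon/2$ for $\|\theta\|\le R$. In the notation of Lemma 8, using Pinsker's inequality,
$$|u-L(\theta)|\le\varepsilon/2,\qquad0\le v-u\le\varepsilon/2\qquad\text{for }\|\theta\|\le R.\tag{11}$$
If also $\varepsilon\le L(\theta)\le1/2$, then $v\le2u$ and $1-v\ge(1-u)/2$, so that $\vartheta\in[1/2,2]$. Direct training is therefore an iteration of the form required by Theorem 3, with $\eta_t=\eta\vartheta$.

Let $\Gamma=\mathbb E[yf^\star]\le1$. We have $L(0)=1/2$ and $I(0)=\varphi(0)\Gamma$. Since $\omega\le\varepsilon\le c\Gamma^2$, inequality (5) gives $\|\nabla L(0)\|\ge\Gamma/3\ge3\omega$. By (7),
$$L(\theta_1)\le\frac12-\frac{\Gamma^2}{108B^2}\le\frac12-2\varepsilon\le L^\flat-\varepsilon,$$
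and $\|\theta_1\|\le1$. We apply Theorem 3 starting from $\theta_1$. Together with (11), it provides an iterate before time $T$ whose objective is at most $L^\star+2\varepsilon$.

Consequently $\mathtt{invkl}(\hat\theta)\le L^\star+2\varepsilon\le3/4$. As $\mathrm{kl}^{-1}(u|z)\ge1-e^{-z}$, this implies $\|\hat\theta\|^2\le3m\le m^2$. Lemmas 7 and 8 now yield
$$\mathrm{Bound}(\hat\theta)\le\mathtt{invkl}(\hat\theta)+\frac{2+\log m}m\le L^\star+3\varepsilon.$$

In the Gaussian limit, the decay of the $b_j$ makes $\Psi$ continuously differentiable and Lipschitz, and the other claims of Lemma 7 hold with no error. The same proof applies. ∎

### A.3. Proof of Theorem 5

We first isolate the consequence of convexity. Below, $\mathsf E$ denotes either the empirical or the population mean.

**Lemma 9.** *Let $f$ be a surrogate solution for $\mathsf E$, and put $t=\mathsf E|f|/4$. If $g\in\mathcal H_K$ satisfies $|g|\le1$ on the data and $t\|g\|\le\|f\|$, then*
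$$\mathsf E[yf]\ge t\,\mathsf E[yg].$$

*Proof.* Write $\ell(u)=\ell(0)-au+\varrho(u)$, where $a>0$ and $\varrho$ is convex, non-negative and zero at $0$. Comparing $f$ with the zero function gives $\mathsf E[yf]\ge0$. If $\mathsf E[yf]>2t$, there is nothing to prove.

Otherwise, the positive and negative parts of $yf$ both have mean at least $t$. Jensen's inequality, applied to each of them, gives
$$\mathsf E\varrho(yf)\ge\varrho(t)+\varrho(-t)\ge\mathsf E\varrho(tyg).$$
Since $\|tg\|\le\|f\|$, the function $tg$ cannot have a smaller surrogate loss than $f$. Hence $a\,\mathsf E[yf]\ge at\,\mathsf E[yg]$. ∎

**First statement.** Take $f^\star(x)=\sqrt{b_1}\,x_2$. Its norm is at most $1$, and $|f^\star|\ge c\gamma$ on the data. On each class, the oscillation of a function $g(\alpha)$ is at most the integral of $|g'|$ over the corresponding bridge. There, $\nu$ has density at least $c\tau$. Thus $\mathcal D_{\gamma,\tau}$ is $(0,c\gamma,C\gamma^{-3/2})$-connected.

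For the lift, apply this argument to $\bar g(\alpha)=\mathbb E_\upsilon g$, and use $\mathbb E_\upsilon|g-\bar g|\le\pi\,\mathbb E_\upsilon|\nabla g|$. This last inequality follows by integrating along the geodesic between two independent copies of $\upsilon$, since the point at any fixed fraction of that geodesic is uniform.

In both cases $\mathbb Ey=0$ and $\mathbb E[yf^\star]\ge c\gamma$. Theorem 4 with $\varepsilon=c\gamma^2$ gives $\mathrm{Bound}(\hat\theta)\le\tau/2+3\varepsilon\le\sqrt\gamma$.

**Second statement.** For $m\ge C$, with probability at least $0.99$, the sample has the following properties:

- each atom has frequency at least $1/7$;
- $\mathsf E[y\cos\alpha]\ge1/4$;
- for all $\|f\|\le\sqrt m$, the empirical means of $yf$ and $|f|$ are within an absolute constant $C_0$ of their population means.

The first two follow from Hoeffding's inequality. The third follows from the Rademacher bound used in (10) and Markov's inequality.

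Suppose that a surrogate solution has $\mathrm{Bound}(f)<1/20$. Then $1-e^{-\mathrm{Pen}(f)}<1/20$, so $\|f\|^2\le m$. Its empirical risk is also below $1/20$. At each atom, therefore, $\Phi(-yf)<7/20<\Phi(-1/3)$, which means that
$$yf>1/3\quad\text{at all four atoms}.\tag{12}$$

Fix a small absolute constant $c_1$ and let $k=\lfloor c_1\gamma^{-1/4}\rfloor$. Truncating (2) at degree $k$ gives a trigonometric polynomial $q(\alpha)$ of degree at most $k$, with error at most $C\|f\|2^{-k/2}$. If the constant $c$ in the theorem is small enough compared with $c_1$, then
$$\sup_\alpha|f-q|\le1/10.\tag{13}$$

Let $U=\frac1{2\pi}\int|q|\,d\alpha$. Every Fourier coefficient of $q$ has modulus at most $U$, so
$$\|q\|_\infty\le(2k+1)U,\qquad\|q'\|_\infty\le k(k+1)U.$$
Put $W=\gamma k(k+1)U$. Between two neighbouring atoms, $q$ varies by at most $2W$. By (12) and (13), we have $W\ge1/5$. As $f$ has opposite signs at these atoms, we also have $|f|\le2W+1/5\le3W$ at each of them.

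Let $U'$ be the mean of $|f|$ on the bridges, and put $N=\tau U'$. The two omitted arcs have total length $4\gamma$, and $U$ is large because $W\ge1/5$. Hence
$$U'\ge U-\gamma(2k+1)U-1/10\ge U/2.$$
Since $\gamma k(k+1)\le2c_1^2\tau$, it follows that $1/5\le W\le4c_1^2N$. The population means satisfy
$$N\le\mathbb E|f|\le N+3W,\qquad\mathbb E[yf]\le N/50+3W.$$
For small $c_1$, both $3W$ and $C_0$ are as small a fraction of $N$ as we wish. Therefore
$$0.9N\le\mathsf E|f|\le2N,\qquad\mathsf E[yf]\le N/25.\tag{14}$$

Take $g=\cos\alpha$, for which $\|g\|\le b_1^{-1/2}\le2/\tau$. With $t=\mathsf E|f|/4$, we have $t\|g\|\le U'\le\sup|f|\le\|f\|$. Lemma 9 gives $\mathsf E[yf]\ge0.9N/16$, contradicting (14).

**Third statement.** Orthogonal transformations of $\upsilon$ preserve both the law of the data and the norm of $\mathcal H_K$. Averaging $f$ over them does not increase its convex loss, and strictly decreases its norm unless $f$ is invariant. A population surrogate solution therefore depends only on $\alpha$ on the lifted circle, and
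$$f=\sum_j\sqrt{b_j}\,\langle T_j,\mathbb E_\upsilon x^{\otimes j}\rangle.$$
The $j$-th term is a trigonometric polynomial of degree at most $j$. For independent $\upsilon,\upsilon'$, concentration on the sphere gives $\mathbb P(|\langle\upsilon,\upsilon'\rangle|>1/3)\le2e^{-(p-2)/18}$. Thus
$$\|\mathbb E_\upsilon x^{\otimes j}\|^2=\mathbb E\big(\tfrac14+\tfrac34\langle\upsilon,\upsilon'\rangle\big)^j\le2^{-j}+2e^{-(p-2)/18}.$$
By Cauchy–Schwarz and $\sum_jb_j\le1$, truncation at degree $k$ has error at most $\|f\|(2^{-k}+2e^{-(p-2)/18})^{1/2}$. The assumed bound on $\|f\|$ gives (13).

If $L(f)<1/20$, then (12) holds too, since each of the four angles has probability at least $1/7$. The function $g=2x_1=\cos\alpha$ has $\mathbb E[yg]\ge1/4$ and norm at most $2/\sqrt{b_1}\le2/\tau$. The argument following (13), now with $\mathsf E=\mathbb E$, gives the same contradiction. ∎

### A.4. Proof of Proposition 6

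The law $\mathcal D_{\gamma,0}$ is invariant under $(x,y)\mapsto(-x,-y)$, so all the iterates are odd functions. The odd part of (1) is $b_1\rho$, so they are linear. Write $s+d$ and $s-d$ for the values of an iterate at $\alpha=\gamma$ and $\alpha=-\gamma$. A step of size $\eta\le1$ changes $s$ and $d$ by
$$\Delta s=\eta b_1\cos^2\!\gamma\,\big[\tfrac23\varphi(s+d)-\tfrac13\varphi(s-d)\big],\qquad\Delta d=\eta b_1\sin^2\!\gamma\,\big[\tfrac23\varphi(s+d)+\tfrac13\varphi(s-d)\big].$$

We claim that $0\le d\le8\gamma^2s$ until $s$ first exceeds $1/(8\gamma)$. This is true initially. If it holds at a given step with $s\le1/(8\gamma)$, then $2sd\le1/4$, so
$$\varphi(s-d)=e^{2sd}\varphi(s+d)\le\tfrac32\varphi(s+d).$$
It follows that $0\le\Delta d\le7\tan^2\!\gamma\,\Delta s\le8\gamma^2\Delta s$, which proves the claim by induction.

During this period, $0\le\Delta s\le\varphi(s)$. Crossing the interval $[1/(16\gamma),1/(8\gamma)]$ therefore takes more than $\exp(c/\gamma^2)$ steps. Until then $d\le\gamma$, and
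$$L=\tfrac23\Phi(-s-d)+\tfrac13\Phi(s-d)\ge\tfrac13\big(1-\Phi(s+d)+\Phi(s-d)\big)\ge\frac{1-\gamma}3\ge\frac14.\qquad∎$$
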